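# A Sharp Threshold for Gaussian Quantum Repeaters with Lossy Non-Gaussian Ancillas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeater stations limited to Gaussian operations cannot raise the quantum capacity of a lossy fibre, and a standard remedy is to supply them with non-Gaussian ancilla states. We determine exactly how much loss these states may suffer. Consider a chain of pure-loss links of fixed transmissivity $\tau$. Its stations perform ideal adaptive Gaussian operations and may use arbitrary multimode ancillas, each mode of which has passed through a loss channel of transmissivity $\gamma$. The end users are unrestricted, and public classical communication is free. If $\gamma(1+\tau)\le1$, the rates of entanglement and of key secret from the stations decay exponentially with length. When light travels in one direction only, they stay within a constant factor of the repeaterless bound. If $\gamma(1+\tau)>1$, sufficiently large ancillas give a positive rate independent of length. The no-go proof carries a consequence of fractional extendibility over to non-Gaussian states, namely the freedom to lower Planck's constant at each station. It also gives a cut bound for general pure-loss networks.

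---

An optical fibre of transmissivity $\eta$ distributes at most $-\log_2(1-\eta)$ ebits or secret bits per mode, even with unlimited classical communication [1]. This rate falls exponentially with length. Quantum repeaters remove the decay [2]: ideal stations joined by links of transmissivity $\tau$ achieve $-\log_2(1-\tau)$ over any distance [3].

The easiest stations to build are Gaussian, consisting of beam splitters, squeezers, homodyne detectors and feedforward. Such operations neither distill Gaussian entanglement [4] nor protect Gaussian states from Gaussian noise [5]. Namiki *et al.* ruled out Gaussian channels as repeaters [6]. Ahmed and Smith recently included measurements and classical communication among the stations [7]. They introduced *fractional extendibility* and used it to show that a Gaussian chain has no more one-way quantum capacity than the bare fibre.

A repeater therefore needs a non-Gaussian ingredient. Several leading proposals keep the processing Gaussian and place that ingredient in ancillas prepared offline, usually Gottesman–Kitaev–Preskill (GKP) states [8–10]. Real ancillas suffer loss before they are used. They generally remain non-Gaussian, so the no-go theorems do not apply to them, and the failure of one architecture says nothing about the others. This raises the question: *How good must the non-Gaussian states be for any Gaussian repeater to work?*

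Existing limits do not answer it. Capacity bounds for lossy repeaters allow arbitrary operations behind the loss, and they remain positive at every distance [11]. Classical simulation applies when the Wigner function is nonnegative [12], but it does not bound entanglement. The loss tolerance of tree codes and all-photonic repeaters relies on photon counters [13, 14].

In this work we show that ancillas of efficiency $\gamma$ support a distance-independent rate if and only if

$$\gamma>\frac1{1+\tau}.$$

The no-go direction covers all ancilla states, all adaptive two-way protocols and unrestricted end users. An efficiency of $50\%$ is thus insufficient at any spacing. An efficiency of $90\%$ is insufficient at spacings of $48$ km or more in $0.2$ dB/km fibre, although such ancillas can be strongly Wigner negative. Above the threshold we give a protocol using only beam splitters, homodyne detection and storage. Its ancillas are large entangled states, whose size we do not bound.

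***Preliminaries —*** The quadratures $\mathbf R=(x_1,p_1,\dots)$ obey $[x_j,p_j]=i$, and the vacuum has quantum covariance matrix (QCM) $\mathbb I$. A state is determined by its characteristic function $\chi(\xi)=\mathrm{Tr}[\rho\, e^{i\xi\cdot\mathbf R}]$. We write $\mathcal G(\kappa,y)$ for the one-mode map

$$\chi(\xi)\mapsto\chi(\sqrt\kappa\,\xi)\,e^{-y|\xi|^2/4}.$$

It is a channel when $y\ge|1-\kappa|$, and a measure-and-prepare channel when $y\ge1+\kappa$ [15]. The pure-loss channel is $\mathcal A_\tau=\mathcal G(\tau,1-\tau)$. Replacing its vacuum environment by a thermal state of mean photon number $N$ gives $\mathcal G(\tau,(1-\tau)(1+2N))$.

A *network* is a finite graph whose nodes are two users, Alice and Bob, and any number of stations. Each link $e$ is a channel $\mathcal A_{\tau_e}$ with $0<\tau_e<1$. A *protocol of efficiency $\gamma$* is a finite sequence of the following steps.

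1. A station prepares $\mathcal A_\gamma^{\otimes m}(\sigma)$, for any $m$ and any $m$-mode state $\sigma$. This includes the vacuum.
2. A station applies a Gaussian unitary to its modes.
3. A station discards a mode, or measures it by homodyne detection and announces the outcome.
4. A user applies any quantum instrument and announces any part of the outcome.
5. A node sends a mode through a link, in either direction.

Each step may depend measurably on the whole public record, which can include shared randomness. Storage is perfect and energy is unconstrained. Since $\mathcal A_{\gamma\gamma'}=\mathcal A_\gamma\circ\mathcal A_{\gamma'}$, raising $\gamma$ only enlarges the class of protocols.

Suppose each link is used at most $n$ times, and the users end with a state of fidelity at least $1-\varepsilon$ with $k$ ebits. The capacity $\mathcal Q_2$ is the supremum of the rates $k/n$ achievable as $n\to\infty$ and $\varepsilon\to0$. The key capacity $\mathcal K\ge\mathcal Q_2$ is defined in the same way with $k$-bit private states [16]. These describe a key that is secret from everything outside the users' laboratories, including the stations. Every $k$-bit private state has a projective *privacy test*, which it passes with certainty and which every separable state passes with probability at most $2^{-k}$ [17].

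***Main results —*** A *chain* has nodes $0,\dots,r$, with Alice at $0$ and Bob at $r$. Link $j$ joins nodes $j-1$ and $j$ and has transmissivity $\tau$. The total transmissivity is $\eta=\tau^r$.

**Theorem 1** (Threshold for Gaussian repeater chains). *Consider protocols of efficiency $\gamma$ on a chain.*

*(i) If $\gamma(1+\tau)>1$, there is $R(\gamma,\tau)>0$ such that $\mathcal Q_2\ge R(\gamma,\tau)$ for every $r$. Light need only travel from Alice towards Bob.*

*(ii) If $\gamma(1+\tau)\le1$ and $r\ge3$, then*

$$\mathcal K\le2\log_2\Big(1+\frac{\sqrt\eta}{1-\tau^2}\Big).\tag{1}$$

*(iii) If $\gamma(1+\tau)\le1$, $\eta\le\tau^2/2$, and light travels only from Alice towards Bob, then*

$$\mathcal K\le\log_2\Big(1+\frac{\eta}{\tau(1-\tau)}\Big).\tag{2}$$

Stations that merely forward the light already achieve $-\log_2(1-\eta)$ [1]. At fixed $\tau$, the capacity of a long forward chain therefore changes from $\Theta(\eta)$ to $\Theta(1)$ as $\gamma$ crosses $1/(1+\tau)$.

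Part (ii) is a case of a bound for networks. Let $C$ be a set of links between stations whose removal separates Alice from Bob. For a station $v$, let $T(v)$ be the largest product of transmissivities along a path of stations from $v$ to an endpoint of a link in $C$. Thus $T=1$ at these endpoints. Set $T(v)=0$ if there is no such path.

**Theorem 2** (Cut bound). *For protocols of efficiency $\gamma>1/2$ and every such $C$,*

$$\mathcal K\le\sum_{e\in C}\log_2\Big(1+\frac{[\gamma(1+\tau_e)-1]_+}{1-\tau_e}\Big)+\sum_{e=\{\mathrm{user},v\}}\log_2\Big(1+\frac{(1-\gamma)\tau_eT(v)}{1-\tau_e}\Big),\tag{3}$$

*where $[t]_+=\max\{t,0\}$ and the second sum runs over the links incident to a user.*

At $\gamma=1$ this is the cut bound of Ref. [3]. For $\gamma<1$, every cut link below threshold drops out of the first sum. The second sum decays with the optical distance from the users to the cut.

The idea comes from fractional extendibility. In Ref. [7], a Gaussian state is $1/\gamma$-extendible if its QCM satisfies $V_{AB}\ge i\Omega_A\oplus[(1-\gamma)\Delta_B+i\gamma\Omega_B]$ for some QCM $\Delta_B$, where $\Omega$ is the symplectic form. Since $\Delta_B\ge\pm i\Omega_B$, this implies

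$$V_{AB}\ge i\Omega_A\oplus ih\,\Omega_B\qquad\text{for all }h\in[2\gamma-1,1]$$

(see also Ref. [18]). In other words, the state stays physical when Planck's constant on $B$ is lowered from $1$ to $h$.

This last property makes sense without Gaussianity. The set of Planck constants for which a Wigner function describes a state is its Narcowich–Wigner spectrum [19], and rescaling one subsystem is a known entanglement test [20]. We apply the rescaling to an entire protocol, with a different constant at each station.

**Definition 3** (Planck profile). *Let $\gamma>1/2$, and let the links be channels $\mathcal G(\tau_e,y_e)$. A profile assigns $h_v=1$ to each user and $h_v\in[2\gamma-1,1]$ to each station, so that*

$$y_e\ge|h_v-\tau_eh_u|\tag{4}$$

*for every direction $u\to v$ in which a link $e$ may be used. The link is broken if $y_e\ge h_v+\tau_eh_u$ for every such direction.*

We write $g_v=1-h_v$. For a pure-loss link, condition (4) reads

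$$0\le g_v-\tau_eg_u\le2(1-\tau_e).\tag{5}$$

**Lemma 4** (Rescaling). *If the broken links of some profile separate Alice from Bob, every protocol of efficiency $\gamma$ leaves the users in a separable state.*

*Proof.* Given the public record, describe the current state by

$$\chi(\xi)=\mathrm{Tr}_{\rm stations}[\rho\,e^{i\xi\cdot\mathbf R}].$$

This is an operator on the users' systems, and $\xi=(\xi_v)_v$ ranges over the stations' modes. We construct a second physical protocol with the same distribution of records and with

$$\chi'(\xi)=\chi\big((\xi_v/\sqrt{h_v})_v\big)\tag{6}$$

after every step. We go through the five kinds of step, writing $h$ for the value at the acting station.

1. Replace $\mathcal A_\gamma^{\otimes m}(\sigma)$ by $\mathcal G(\gamma/h,(1-\gamma)/h)^{\otimes m}(\sigma)$, which has the rescaled characteristic function. It is a state because $1-\gamma\ge|h-\gamma|$ for $h\in[2\gamma-1,1]$.
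2. Replace the unitary $\mathbf R\mapsto S\mathbf R+d$ by $\mathbf R\mapsto S\mathbf R+d/\sqrt h$.
3. Discarding a mode sets its argument to zero, which preserves (6). For homodyne detection, measure the same quadrature and announce $\sqrt h$ times the outcome. The joint law of the outcome and the remaining state is the Fourier transform of $\chi$ in the measured variable, with the conjugate variable set to zero. The announced outcome therefore has the original distribution, and the conditional states satisfy (6).
4. Leave the users' instruments unchanged. They act linearly on $\chi(\xi)$ at each $\xi$.
5. Replace a transmission $u\to v$ by $\mathcal G(\tau_eh_u/h_v,\;y_e/h_v)$, which is a channel by (4). Substitution shows that (6) is preserved. If $u$ or $v$ is a user, take the characteristic function of the transmitted mode there too, with $h=1$.

Setting $\xi=0$ shows that both protocols give the users the same final state. In the second protocol every broken link is a measure-and-prepare channel. Only classical information passes between Alice's side and Bob's side, so that state is separable. ∎

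On pure-loss links, (5) lets $g$ decrease by at most a factor $\tau_e$ per link. It therefore cannot return exactly to zero at a user who receives light from the cut. A little thermal noise repairs this. The next lemma accounts for that noise by a max-relative-entropy comparison, in the manner of Ref. [21].

**Lemma 5** (Comparison with thermal links). *Suppose that giving each link $e$ a thermal environment with $N_e$ photons makes the users' final state separable for every protocol. Then the pure-loss network has $\mathcal K\le\sum_e\log_2(1+N_e)$.*

*Proof.* Assign $n$ environment modes to each link in advance. A fixed protocol is a channel from these modes to the users' final state. The thermal state $\theta_N$ satisfies $|0\rangle\langle0|\le(1+N)\theta_N$. Hence the actual output obeys $\rho\le\prod_e(1+N_e)^n\rho'$ with $\rho'$ separable. Applying the privacy test gives

$$1-\varepsilon\le2^{-k}\prod_e(1+N_e)^n.$$

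Taking logarithms and dividing by $n$ proves the claim. ∎

The last inequality also shows that the fidelity vanishes exponentially in $n$ at any rate above the bound.

Achievability needs two further lemmas. In both, one may picture ideal qubits inside the source of $\sigma$, upstream of the loss. The first lemma entangles such qubits at neighbouring stations.

**Lemma 6** (Heralded link). *Let $\gamma(1+\tau)>1$. Suppose two neighbours each prepare $(|00\rangle+|11\rangle)/\sqrt2$ between an ideal qubit and the photon number of a mode. Both modes suffer $\mathcal A_\gamma$, and the first then crosses the link. A balanced beam splitter and two homodyne detectors at the receiver herald, with positive probability, an entangled state $\omega$ of the two qubits.*

*Proof.* The modes arrive with transmissivities $\gamma_1=\gamma\tau$ and $\gamma_2=\gamma$. Dual homodyne detection has a complex outcome $\zeta$, and at $\zeta=0$ it projects onto $|E\rangle=\sum_j|jj\rangle$. Up to a positive factor, the conditional state then has entries

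$$\omega_{ij,kl}=\langle E|\,\mathcal A_{\gamma_1}(|i\rangle\langle k|)\otimes\mathcal A_{\gamma_2}(|j\rangle\langle l|)\,|E\rangle.$$

In particular, $\omega_{10,10}=1-\gamma_1$, $\omega_{01,01}=1-\gamma_2$ and $\omega_{00,11}=\sqrt{\gamma_1\gamma_2}$. The partial transpose thus has the principal minor

$$(1-\gamma_1)(1-\gamma_2)-\gamma_1\gamma_2=1-\gamma(1+\tau)<0.$$

The entries are continuous in $\zeta$. Accepting all outcomes in a small enough disc therefore heralds an entangled state. ∎

The second lemma lets a station choose how to measure an ideal qubit after the ancilla has been emitted.

**Lemma 7** (Homodyne readout through loss). *For every $\gamma\in(1/2,1)$ and $\varepsilon>0$, there is a finite-energy encoding of a qubit into finitely many modes with the following property. After $\mathcal A_\gamma$ acts on every mode, measuring all the $x$ quadratures implements the logical $Z$ measurement, and measuring all the $p$ quadratures implements the logical $X$ measurement. In each case the induced effects on the qubit are within $\varepsilon$ of the ideal projectors in operator norm.*

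The code uses two wave packets on opposite half-lines. This idea is taken from Mele *et al.* [22], who use such packets to obtain positive coherent information for noisy Gaussian channels. Appendix A gives a self-contained proof of the statement needed here.

*Proof of Theorem 2 –* Set $g_v=2(1-\gamma)T(v)$ at the stations, so that $h_v\in[2\gamma-1,1]$ and $g_v<1$.

For a link between stations $u$ and $v$, the definition of $T$ gives $g_v\ge\tau_eg_u$ and $g_u\ge\tau_eg_v$. Hence

$$0\le g_v-\tau_eg_u\le(1-\tau_e^2)g_v\le2(1-\tau_e),$$

and by symmetry (5) holds in both directions.

For $e\in C$, both endpoints have $h=2\gamma-1$. The link is broken once $y_e\ge(2\gamma-1)(1+\tau_e)$. This is achieved by a thermal environment with

$$N_e=\frac{[\gamma(1+\tau_e)-1]_+}{1-\tau_e}.$$

For a link between a user and a station $v$, take $y_e=1-\tau_e+\tau_eg_v$, which corresponds to

$$N_e=\frac{\tau_eg_v}{2(1-\tau_e)}.\tag{7}$$

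Towards the user, (4) holds with equality. Away from the user, it requires $y_e\ge|1-\tau_e-g_v|$, which holds because $0\le g_v\le2$.

All other links keep $N_e=0$. We now have a profile that breaks every link of $C$, and Lemmas 4 and 5 give (3). ∎

*Proof of Theorem 1 –* For parts (ii) and (iii) we may raise the efficiency to $\gamma=1/(1+\tau)>1/2$.

*Part (ii).* Apply Theorem 2 with $C$ equal to link $m=\lceil r/2\rceil$, which joins two stations since $r\ge3$. The first sum vanishes. We have $T(1)=\tau^{m-2}$, $T(r-1)=\tau^{r-1-m}$ and $1-\gamma=\tau/(1+\tau)$. Therefore

$$\mathcal K\le\log_2\Big(1+\frac{\tau^m}{1-\tau^2}\Big)+\log_2\Big(1+\frac{\tau^{r-m+1}}{1-\tau^2}\Big).$$

Both exponents are at least $r/2$, which gives (1).

*Part (iii).* Now (5) is needed only in the forward direction, so the broken link can lie close to Alice. Let $m$ be the least integer with $\tau^{m-1}\le\gamma$. Then $2\le m\le r-1$, because $\tau^{r-2}\le1/2$. Put $t_j=\max\{\tau^j,\gamma\}$ and

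$$g_j=2(1-t_j)\quad(0\le j\le m),\qquad g_j=\tau^{j-m}g_m\quad(m\le j\le r-1).$$

For $j\le m$, the inequalities $\tau t_{j-1}\le t_j\le t_{j-1}$ imply (5) on link $j$. For $m<j<r$, (5) is immediate. Link $m$ is broken, since $h_{m-1}=h_m=2\gamma-1=(1-\tau)/(1+\tau)$.

Only the last link needs noise. By (7) and $\tau^{m-1}>\tau\gamma$,

$$N_r=\frac{\tau^{r-m+1}}{1-\tau^2}<\frac{\eta}{\tau(1-\tau)}.$$

Lemmas 4 and 5 give (2).

*Part (i).* The hypothesis implies $\gamma>1/2$, and by lowering $\gamma$ slightly we may assume $\gamma<1$. The design combines the reversed time order of all-photonic repeaters [14] with hashing [23], as in Ref. [24]. We first describe it with ideal qubits at the stations and then remove them. The users imitate a station on their own links, attenuating their modes by $\gamma$, and keep their final qubits.

*Attempts.* Every entangled two-qubit state is distillable [25]. So for some $D$, a protocol of local operations and classical communication turns $\omega^{\otimes D}$ into a qubit pair of Bell fidelity above $0.9$. Decompose this protocol into product Kraus operators. By averaging, some branch $F\otimes G$ of nonzero probability also has fidelity above $0.9$. We scale $F$ and $G$ to be contractions.

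An *attempt* consists of $D$ runs of Lemma 6, together with the local filters $F$ and $G$ on the ideal qubits. It leaves one *port* qubit at each end, which is set to $|0\rangle$ if the local filter fails. The attempt succeeds when all heralds and both filters succeed, which happens with some probability $P>0$. Both $D$ and $P$ depend only on $\gamma$ and $\tau$.

Make $M$ attempts on every link and put $\ell=\lfloor PM/2\rfloor$. As $M\to\infty$, every link has at least $\ell$ successes with probability tending to one.

*Routing.* On each side of a station, the ports $i\le M$ feed a switch with middle qubits $(i,j)$ and output qubits $j\le\ell$. These qubits start in $|+\rangle$, and controlled-$Z$ gates join each $(i,j)$ to port $i$ and to output $j$.

Let $i(1),\dots,i(\ell)$ be the first $\ell$ successful attempts. Measure the ports $i(j)$ and the middle qubits $(i(j),j)$ in the $X$ basis, and all other ports and middle qubits in the $Z$ basis. The $Z$ measurements delete their vertices, and the two $X$ measurements teleport port $i(j)$ to output $j$, up to known Pauli operators [26].

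*Hashing and swapping.* Neighbours now share $\ell$ independent pairs, which a shared random Pauli operator on each pair makes Bell diagonal. Each has entropy at most $h_2(0.1)+0.1\log_23<2/3$, where $h_2$ is the binary entropy. Hashing [23] extracts $\lfloor\ell/3\rfloor$ ebits with error tending to zero. It uses a Clifford circuit chosen in advance, $Z$ measurements and a final Pauli correction.

Each station then performs Bell measurements between its left and right ebits. The switch outputs at a station undergo only fixed Clifford gates and Pauli measurements. All the Pauli operators above can therefore be handled by relabelling outcomes and by corrections at the users.

*Removing the ideal qubits.* The only station operations that depend on the heralds are the $X$ or $Z$ measurements of ports and middle qubits. These commute with everything done to the switch outputs. All operations on the qubits also commute with those on the modes of Lemma 6.

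The filters, controlled-$Z$ gates, hashing circuits and Bell measurements can thus be performed before any light is emitted, and their outcomes have a known distribution. The station samples these outcomes. It takes $\sigma$ to be the corresponding conditional state of the modes of Lemma 6, the ports and the middle qubits, with each of these qubits encoded as in Lemma 7.

The station prepares $\sigma$ at efficiency $\gamma$, runs the link measurements and exchanges the heralds. It then measures its stored code modes in $x$ or $p$. This is a protocol of efficiency $\gamma$ in which light travels only forwards.

For fixed $r$, choose $M$ large, and then choose the error in Lemma 7 small compared with the inverse of the number of encoded qubits. The total error is then arbitrarily small. Each link is used $DM$ times, so the rate tends to $R=P/(6D)$, independently of $r$. ∎

***Concluding remarks —*** For Gaussian stations whose ancillas are degraded by pure loss, long-distance communication at a constant rate is possible exactly when $\gamma(1+\tau)>1$. Applied to the middle link, Theorem 2 also bounds the capacity above threshold as $r\to\infty$ by

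$$\log_2\frac{\gamma(1+\tau)-\tau}{1-\tau}.$$

This rises from zero at the threshold to the ideal repeater capacity at $\gamma=1$.

The no-go also covers finite squeezing when it is modelled by Gaussian random displacements. Displacement noise of variance $\delta^2<1$ per quadrature equals a quantum-limited amplifier followed by $\mathcal A_{1-\delta^2}$, so such ancillas have efficiency $1-\delta^2$. In this model, $10$ dB GKP states ($\delta^2=0.05$) cannot remove the exponential decay at spacings of $64$ km or more in $0.2$ dB/km fibre, whatever code, decoder or postselection is used.

Stations that count photons in the received light lie outside our model. Within the model, the exact capacity above threshold remains open. So does the question of whether single-mode ancillas can reach the same threshold.

## References

[1] S. Pirandola, R. Laurenza, C. Ottaviani, and L. Banchi, Nat. Commun. **8**, 15043 (2017).

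[2] H.-J. Briegel, W. Dür, J. I. Cirac, and P. Zoller, Phys. Rev. Lett. **81**, 5932 (1998).

[3] S. Pirandola, Commun. Phys. **2**, 51 (2019).

[4] J. Eisert, S. Scheel, and M. B. Plenio, Phys. Rev. Lett. **89**, 137903 (2002); J. Fiurášek, *ibid.* **89**, 137904 (2002); G. Giedke and J. I. Cirac, Phys. Rev. A **66**, 032316 (2002).

[5] J. Niset, J. Fiurášek, and N. J. Cerf, Phys. Rev. Lett. **102**, 120501 (2009).

[6] R. Namiki, O. Gittsovich, S. Guha, and N. Lütkenhaus, Phys. Rev. A **90**, 062316 (2014).

[7] R. G. Ahmed and G. Smith, *No-go theorem for Gaussian quantum repeaters from fractional extendibility*, arXiv:2606.05097.

[8] D. Gottesman, A. Kitaev, and J. Preskill, Phys. Rev. A **64**, 012310 (2001).

[9] F. Rozpędek, K. Noh, Q. Xu, S. Guha, and L. Jiang, npj Quantum Inf. **7**, 102 (2021).

[10] K. Fukui, R. N. Alexander, and P. van Loock, Phys. Rev. Research **3**, 033118 (2021).

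[11] R. Laurenza, N. Walk, J. Eisert, and S. Pirandola, Phys. Rev. Research **4**, 023158 (2022).

[12] A. Mari and J. Eisert, Phys. Rev. Lett. **109**, 230503 (2012).

[13] M. Varnava, D. E. Browne, and T. Rudolph, Phys. Rev. Lett. **97**, 120501 (2006).

[14] K. Azuma, K. Tamaki, and H.-K. Lo, Nat. Commun. **6**, 6787 (2015).

[15] A. S. Holevo, Probl. Inf. Transm. **44**, 171 (2008).

[16] K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, Phys. Rev. Lett. **94**, 160502 (2005).

[17] M. M. Wilde, M. Tomamichel, and M. Berta, IEEE Trans. Inf. Theory **63**, 1792 (2017).

[18] S. Chakrabarty, *Exact monogamy of steering and remote Wigner negativity for multimode Gaussian nodes*, arXiv:2611.34874.

[19] F. J. Narcowich, J. Math. Phys. **29**, 2036 (1988); T. Bröcker and R. F. Werner, *ibid.* **36**, 62 (1995).

[20] O. V. Man'ko, V. I. Man'ko, G. Marmo, A. Shaji, E. C. G. Sudarshan, and F. Zaccaria, Phys. Lett. A **339**, 194 (2005).

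[21] M. Christandl and A. Müller-Hermes, Commun. Math. Phys. **353**, 821 (2017).

[22] F. A. Mele, G. Catalano, M. Fanizza, V. Giovannetti, and L. Lami, *Bosonic quantum communication beyond the thermal threshold*, arXiv:2607.27449.

[23] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, Phys. Rev. A **54**, 3824 (1996).

[24] M. Zwerger, A. Pirker, V. Dunjko, H. J. Briegel, and W. Dür, Phys. Rev. Lett. **120**, 030503 (2018).

[25] M. Horodecki, P. Horodecki, and R. Horodecki, Phys. Rev. Lett. **78**, 574 (1997).

[26] R. Raussendorf and H. J. Briegel, Phys. Rev. Lett. **86**, 5188 (2001).

[27] G. H. Hardy, J. London Math. Soc. **8**, 227 (1933).

## Appendix A: Proof of Lemma 7

Homodyne detection after $\mathcal A_\gamma$, with the outcome divided by $\sqrt\gamma$, measures the input quadrature plus independent Gaussian noise of variance

$$s=\frac{1-\gamma}{2\gamma}<\frac12.$$

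Fix $s'\in(s,1/2)$, and put $w(x)=e^{-x^2/(4s)}$ and $H=e^{-p^2/(4s')}$. The operator $H$ is injective and acts on wave functions by convolution with $\sqrt{s'/\pi}\,e^{-s'x^2}$.

*A density statement.* We claim that the pairs $(H\psi,w\psi)$ with $\psi\in C_c^\infty(0,\infty)$ are dense in $L^2(\mathbb R)\oplus L^2(0,\infty)$. The argument is a one-sided version of the proof of Hardy's uncertainty principle [27].

Suppose $(\phi,f)$ is orthogonal to all these pairs. Then $u=H\phi$ equals $-wf$ almost everywhere on $(0,\infty)$. By the convolution formula and the Cauchy–Schwarz inequality, $u$ extends to an entire function with $|u(x+iy)|\le Ce^{s'y^2}$. Here and below, $C$ denotes a constant. Define the entire function

$$U(z)=\int_0^\infty u(x)\,dx-\int_0^zu(z')\,dz'.$$

For $x\ge0$ we have $U(x)=-\int_x^\infty wf$. Applying Cauchy–Schwarz and then integrating vertically gives, for $x,y\ge0$,

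$$|U(x)|\le Ce^{-x^2/(4s)},\qquad|U(x+iy)|\le C(1+y)e^{s'y^2}.\tag{A1}$$

For $t>0$ let $F_t(z)=U(z)e^{(1/2-it)z^2}$, so that

$$|F_t(x+iy)|=|U(x+iy)|\,e^{(x^2-y^2)/2+2txy}.$$

Since $s'<1/2<1/(4s)$, (A1) bounds $|F_t|$ on both positive half-axes by a constant $B$ independent of $t$.

Fix $t$ and choose $a>0$ with $s'-1/2+a^2/2+2ta<0$. By (A1), $F_t$ is bounded on the sector $0\le x\le ay$. The rest of the first quadrant is a sector of opening less than $\pi/2$. There $F_t$ grows at most like $e^{C|z|^2}$ and is bounded on the edges, so it is bounded by the Phragmén–Lindelöf principle.

Thus $F_t$ is bounded on the whole quadrant, and hence by its supremum on the half-axes. So $|F_t|\le B$ for every $t$. Letting $t\to\infty$ forces $U=0$ in the open quadrant. It follows that $u=0$, $\phi=0$ and $f=0$, which proves the claim.

*One mode.* Let $\phi_0$ be the vacuum wave function, which is even. For small $\delta>0$, the claim provides $\psi\in C_c^\infty(0,\infty)$ with

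$$\|H\psi-\phi_0\|\le\delta,\qquad\|w\psi\|\le\delta.$$

Put $\nu=\|\psi\|^{-2}$, $\psi_0(x)=\sqrt\nu\,\psi(x)$ and $\psi_1(x)=\psi_0(-x)$. These two states are orthonormal and have finite energy. Let $\psi_\pm=(\psi_0\pm\psi_1)/\sqrt2$.

By the Gaussian tail bound, the sign of a noisy $x$ outcome misidentifies $\psi_0$ or $\psi_1$ with probability at most

$$\int|\psi_0(x)|^2e^{-x^2/(2s)}dx\le\nu\delta^2.\tag{A2}$$

Call a noisy $p$ outcome in $[-1,1]$ a *click*. Its effect is a strictly positive function $\mu(p)$, bounded by $e^{-(|p|-1)^2/(2s)}$ for $|p|\ge1$. Because $s'>s$, we can write $\mu(p)=Hb(p)H$ with $b$ positive and bounded. The operator $H$ commutes with reflection, so

$$\|H\psi_+-\sqrt{2\nu}\,\phi_0\|\le\sqrt{2\nu}\,\delta,\qquad\|H\psi_-\|\le\sqrt{2\nu}\,\delta.$$

Let $c=\langle\phi_0|b(p)|\phi_0\rangle>0$, which does not depend on $\delta$. For small $\delta$, the click probabilities $P_\pm$ of $\psi_\pm$ satisfy

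$$P_+\ge c\nu,\qquad P_-\le2\|b\|_\infty\nu\delta^2.\tag{A3}$$

In particular, $\nu\le1/c$.

*Repetition.* Let $L=\lceil1/(\nu\delta)\rceil$ and encode $|\pm\rangle\mapsto\psi_\pm^{\otimes L}$. Note that $L\nu\ge1/\delta$ and $L\nu\delta^2\le\delta+\delta^2/c$.

To measure $X$, report $+$ exactly when at least one mode clicks. By (A3), the error probability is at most $e^{-c/\delta}$ on $|+\rangle$ and $O(\delta)$ on $|-\rangle$.

To measure $Z$, report the product of the signs of the $x$ outcomes. The encoded $|0\rangle$ and $|1\rangle$ are superpositions of the products $\psi_{j_1}\otimes\dots\otimes\psi_{j_L}$ with $\sum_ij_i$ even and odd, respectively. These products have disjoint supports in position, so they do not interfere. By (A2) and a union bound, the error probability is $O(\delta)$.

In the relevant eigenbasis, the diagonal entries of each induced effect are therefore within $O(\delta)$ of those of the ideal projector. Positivity bounds the off-diagonal entries by $O(\sqrt\delta)$. Taking $\delta$ small enough proves the lemma. ∎
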